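# A SHORT DERIVATION OF A BOULIGAND GENERALIZED DERIVATIVE FOR THE OBSTACLE PROBLEM WITH A MONOTONE CONTROL OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauls and Ulbrich showed that the Dirichlet problem on the inactive set defines a Bouligand generalized derivative of the solution operator of the unilateral obstacle problem. We give a short proof of their theorem in its full generality. The linear operator is coercive and strictly T-monotone, the obstacle is quasi upper-semicontinuous, and the control operator is increasing and continuously differentiable. The control space contains an element $e\ge0$ whose multiples bound a dense set of controls. The proof does not use Mignot's differentiability theorem, any version of Rademacher's theorem, quasi-coverings, or the theory of Mosco convergence. Along a line with direction $e$, the Sobolev spaces of the inactive sets are nested, so they jump at most countably often. At all other points of the line, an energy estimate gives Gâteaux differentiability in every direction. The same estimate identifies the limit of the derivatives.

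**Key words.** obstacle problem, Bouligand generalized differential, Gâteaux differentiability, variational inequalities, optimal control

**AMS subject classifications.** 49J40, 49J52, 35J86

## 1. Introduction

Subgradient methods for the optimal control problem

$$
\begin{aligned}
&\min_{y,u}\ J(y,u)\\
&\text{subject to}\quad y\in K_\psi,\qquad \langle Ly-f(u),z-y\rangle\ge0\quad\text{for all } z\in K_\psi
\end{aligned}\tag{1.1}
$$

need a generalized derivative of the map from the control $u$ to the state $y$. The subject of this article is a simple proof of a known formula for such a derivative.

The following assumptions hold throughout. The set $\Omega\subset\mathbb R^d$ is bounded and open. We write $\|z\|=\|\nabla z\|_{L^2(\Omega)}$ for the norm of $H_0^1(\Omega)$, $\|\cdot\|_*$ for the norm of $H^{-1}(\Omega)$, $\langle\cdot,\cdot\rangle$ for the dual pairing, and $z_+=\max(z,0)$. The operator $L\in\mathcal L(H_0^1(\Omega),H^{-1}(\Omega))$ need not be symmetric. It is coercive with constant $\alpha>0$ and strictly T-monotone:

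$$
\langle Lz,z\rangle\ge\alpha\|z\|^2\quad\text{for all }z,\qquad \langle Lz,z_+\rangle>0\quad\text{whenever } z_+\ne0 .
$$

The obstacle $\psi\colon\Omega\to[-\infty,\infty)$ is quasi upper-semicontinuous, so thin obstacles are included, and

$$
K_\psi:=\{z\in H_0^1(\Omega): z\ge\psi\ \text{quasi-everywhere (q.e.)}\}
$$

is nonempty. The controls lie in a Banach space $U$ that is partially ordered by a convex cone. The map $f\colon U\to H^{-1}(\Omega)$ is continuously differentiable and increasing, where $H^{-1}(\Omega)$ carries the order dual to that of $H_0^1(\Omega)$.

Let $S(u)$ be the solution of the variational inequality in (1.1), and let $A(u):=\{S(u)=\psi\}$ be the active set. We abbreviate the Sobolev space of the inactive set by

$$
W(u):=H_0^1(\Omega\setminus A(u))=\{z\in H_0^1(\Omega): z=0\ \text{q.e. on }A(u)\}.
$$

For $h\in U$, let $\Xi(u;h)$ be the solution of the Dirichlet problem

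$$
\text{Find }\xi\in W(u),\qquad \langle L\xi-f'(u;h),z\rangle=0\quad\text{for all }z\in W(u). \tag{1.2}
$$

For the three standard control spaces, the theorem of Rauls and Ulbrich [16, Thms. 1.1 and 5.6] reads as follows. The general version is Theorem 5.5 below.

**Theorem 1.1.** *Under the assumptions above, let $U$ be $\mathbb R^n$, $L^2(\Omega)$ or $H^{-1}(\Omega)$ with its usual order. Then, for every $u\in U$, the operator $\Xi(u;\cdot)$ belongs to the Bouligand generalized differential $\partial_BS(u)$. Moreover, $\Xi(u_n;h)\to\Xi(u;h)$ in $H_0^1(\Omega)$ for every $h\in U$ and every increasing sequence $(u_n)$ that converges to $u$.*

The idea of the proof is to stay on one line. Let $e$ be the vector $(1,\dots,1)$ or the constant function $1$. By the comparison principle, $t\mapsto W(u+te)$ is an increasing family of closed subspaces of a separable Hilbert space. Such a family has at most countably many jumps. If $t$ is not a jump, then $S$ turns out to be Gâteaux differentiable at $u+te$ with derivative $\Xi(u+te;\cdot)$. It remains to let $t\uparrow0$ while avoiding the jumps.

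We now compare this with earlier work. The theorem, and the idea of approaching $u$ from below, are due to Rauls and Ulbrich [16]. Their proof has four main ingredients.

1. Mignot's theorem on directional derivatives [14], with a capacitary description of the critical cone, identifies $S'$ at differentiability points.
2. An infinite-dimensional Rademacher theorem [1, Thm. 6.42] and a recursive construction in an auxiliary space give an increasing sequence of such points.
3. The quasi-covering results of Kilpeläinen and Malý [12] give Mosco convergence of the spaces $W(u_n)$.
4. The stability of variational inequalities under Mosco convergence [15] gives convergence of the derivatives.

Here, one energy estimate (Lemma 4.2) replaces both the first and the fourth ingredient. The countability of orthonormal systems (Lemma 5.4) replaces the second, and an explicit truncation (Lemma 2.3) replaces the third. Strictly active sets and measures do not appear. We take for granted only elementary Hilbert space theory, the solvability of coercive variational inequalities, and the textbook facts (C1)–(C3) in section 2. The argument also locates the differentiability points on a prescribed line. It does not need the separability of $U$ or the global Lipschitz continuity of $f$, both of which are assumed in [16].

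With the same four ingredients, Rauls and Ulbrich [17] treat bilateral problems and obtain a second generalized derivative in the unilateral case. For $L=-\Delta$ and $f$ the identity on $H^{-1}(\Omega)$, Rauls and Wachsmuth [18] describe entire generalized differentials. Their perturbations need not lie in the range of a general $f$. We do not reprove these further results. For the use of generalized derivatives in bundle and Newton methods, see [11] and [7].

Several of our steps have close relatives. The truncation in Lemma 2.3 is a classical device of potential theory; compare [10, Chap. 4], [12], and the description of tangent cones in [14]. Lemma 4.2 is an estimate in the style of Mosco [15] and Falk [9]. Lemma 5.4 is the familiar argument that a spectral family on a separable Hilbert space has countably many jumps. Controlling a monotone function through a line in an interior direction of the order cone is an idea known for real-valued functions, see [5, 3]. Finally, for smooth, strictly superharmonic obstacles, Cârstea et al. [4, Thm. 3] identify a one-sided weak derivative with respect to boundary data directly from difference quotients.

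Section 2 contains the facts on capacity and the truncation lemma, and section 3 recalls two standard properties of $S$. In section 4 we study how $W(u)$ depends on $u$ and prove the energy estimate. In section 5 we find the differentiability points and deduce the theorem.

**The Bouligand generalized differential.** We call $S$ Gâteaux differentiable at $u$ if, for every $h\in U$, the quotient $(S(u+th)-S(u))/t$ converges in $H_0^1(\Omega)$ as $t\downarrow0$, and the limit $S'(u)h$ is bounded and linear in $h$. The generalized differential is the one used in [16], which follows [6].

**Definition 1.2.** An operator $\Sigma\in\mathcal L(U,H_0^1(\Omega))$ belongs to $\partial_BS(u)$ if there are points $u_n\to u$ at which $S$ is Gâteaux differentiable such that $S'(u_n)h\rightharpoonup\Sigma h$ in $H_0^1(\Omega)$ for every $h\in U$.

As in [16], the convergence we obtain is in fact strong.

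## 2. Capacity and Sobolev spaces on quasi-open sets

### 2.1. Basic facts on capacity

**Definition 2.1.** The capacity of a set $E\subset\Omega$ is

$$
\operatorname{cap}(E):=\inf\{\|w\|^2: w\in H_0^1(\Omega),\ w\ge1\text{ a.e. on an open set containing }E\}.
$$

A property holds q.e. if it fails only on a set of capacity zero. A function on $\Omega$ is quasi-continuous if there are open sets $G$ of arbitrarily small capacity such that its restriction to $\Omega\setminus G$ is continuous. Quasi lower- and upper-semicontinuity are defined in the same way. A set $O\subset\Omega$ is quasi-open if there are open sets $G$ of arbitrarily small capacity such that $O\cup G$ is open.

The capacity is monotone and countably subadditive. By definition, a set of capacity zero lies in open sets of arbitrarily small capacity. We use the following standard facts, see [2, Sect. 6.4] and [10, Chaps. 1 and 4].

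* **(C1)** Every $v\in H_0^1(\Omega)$ has a quasi-continuous representative. An inequality between quasi-continuous functions that holds a.e. on an open set holds q.e. on that set. In particular, the representative is unique q.e., and we always work with it.
* **(C2)** If $v_n\to v$ in $H_0^1(\Omega)$, then a subsequence converges to $v$ pointwise q.e.
* **(C3)** The map $v\mapsto v_+$ is continuous on $H^1(\Omega)$. If $v\in H_0^1(\Omega)$ and $\varepsilon\ge0$, then $(v-\varepsilon)_+\in H_0^1(\Omega)$ and $\|(v-\varepsilon)_+\|\le\|v\|$. In particular, $\min$, $\max$ and $|\cdot|$ are continuous operations on $H_0^1(\Omega)$.

### 2.2. Approximation in $H_0^1(O)$

For a quasi-open set $O\subset\Omega$, let $H_0^1(O)$ consist of all $z\in H_0^1(\Omega)$ that vanish q.e. on $\Omega\setminus O$. By (C2), this subspace is closed, and hence weakly closed.

*Remark 2.2.* In [12, 16], $H_0^1(O)$ is introduced as the intersection of the classical spaces $H_0^1(G)$ over all open $G\supset O$. This is the same space. Indeed, for open $G$, membership in $H_0^1(G)$ means vanishing q.e. outside $G$ [10, Thm. 4.5]. By Definition 2.1, $O$ differs from a countable intersection of open supersets only by a set of capacity zero.

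**Lemma 2.3.** *Let $\gamma\colon\Omega\to(-\infty,\infty]$ be quasi lower-semicontinuous with $\gamma\ge0$ q.e. Let $z\in H_0^1(\Omega)$ be nonnegative with $z=0$ q.e. on $\{\gamma=0\}$. Then there are $z_k\in H_0^1(\Omega)$ and numbers $c_k>0$ such that*

$$
0\le z_k\le c_k\gamma\quad\text{q.e.},\qquad z_k\to z\quad\text{in }H_0^1(\Omega).
$$

*Proof.* Take $\varphi_k\in C_c^\infty(\Omega)$ with $\varphi_k\to z$ in $H_0^1(\Omega)$, and put $M_k:=1+\max|\varphi_k|$. Choose an open set $G_k$ with $\operatorname{cap}(G_k)<(kM_k)^{-2}$ such that, on $\Omega\setminus G_k$, the function $z$ is continuous, $\gamma$ is lower-semicontinuous, and $\gamma>0$ wherever $z>0$. By Definition 2.1, (C1) and (C3), there is a nonnegative $w_k\in H_0^1(\Omega)$ with $\|w_k\|<1/k$ and $w_k\ge M_k$ q.e. on $G_k$. Set

$$
z_k:=\big(\min(z,\varphi_k)-w_k-1/k\big)_+ .
$$

By (C3), $z_k\in H_0^1(\Omega)$ and $z_k\to z_+=z$. Moreover, $0\le z_k\le M_k$, and $z_k$ vanishes q.e. outside the compact set

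$$
C_k:=\{x\in\operatorname{supp}\varphi_k\setminus G_k: z(x)\ge1/k\}.
$$

On $C_k$ the function $\gamma$ is positive and lower-semicontinuous, so it is bounded below by a number $m_k>0$. Take $c_k:=M_k/m_k$. ∎

## 3. Two properties of the obstacle problem

The set $K_\psi$ is nonempty, convex and, by (C2), closed. Since $L$ is bounded and coercive, the variational inequality in (1.1) has a unique solution $S(u)$, see [13, Chap. II].

The function $S(u)-\psi$ is quasi lower-semicontinuous and nonnegative q.e. Hence $\Omega\setminus A(u)$ is quasi-open and $W(u)$ is a closed subspace. By the Lax–Milgram lemma, (1.2) defines an operator $\Xi(u;\cdot)\in\mathcal L(U,H_0^1(\Omega))$ with

$$
\|\Xi(u;h)\|\le\alpha^{-1}\|f'(u;h)\|_* . \tag{3.1}
$$

The next lemma is classical.

**Lemma 3.1.** *Let $u,v\in U$.*

*a) We have*

$$
\big\langle L(S(v)-S(u))-(f(v)-f(u)),\,S(v)-S(u)\big\rangle\le0, \tag{3.2}
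$$

*and therefore $\|S(v)-S(u)\|\le\alpha^{-1}\|f(v)-f(u)\|_*$.*

*b) If $f(u)\le f(v)$, in particular if $u\le v$, then $S(u)\le S(v)$ q.e. and $W(u)\subset W(v)$.*

*Proof.* a) Test the inequality for $u$ with $S(v)$ and the inequality for $v$ with $S(u)$, and add. The norm estimate follows by coercivity.

b) Let $w:=(S(u)-S(v))_+$. Test the inequality for $u$ with $S(u)-w=\min(S(u),S(v))\in K_\psi$ and the inequality for $v$ with $S(v)+w\in K_\psi$. Adding gives

$$
\langle L(S(u)-S(v)),w\rangle\le\langle f(u)-f(v),w\rangle\le0 .
$$

Strict T-monotonicity forces $w=0$. Thus $\psi\le S(u)\le S(v)$ q.e. It follows that $A(v)\subset A(u)$ up to a set of capacity zero, and so $W(u)\subset W(v)$. ∎

## 4. The map $u\mapsto W(u)$

### 4.1. Complementarity and lower semicontinuity

The truncation lemma is used only in the following proposition.

**Proposition 4.1.** *Let $u\in U$ and $z\in W(u)$.*

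*a) We have $\langle LS(u)-f(u),z\rangle=0$.*

*b) If $u_n\to u$ in $U$, then $\operatorname{dist}(z,W(u)\cap W(u_n))\to0$.*

*Proof.* Fix a sequence $u_n\to u$, and write $y:=S(u)$ and $y_n:=S(u_n)$. The distance to a subspace is a seminorm bounded by $\|\cdot\|$. Hence the functions $z$ for which both conclusions hold form a closed subspace of $H_0^1(\Omega)$. We split $z$ into its positive and negative parts and apply Lemma 2.3 with $\gamma=y-\psi$. This reduces the proof to the case

$$
0\le z\le c\,(y-\psi)\quad\text{q.e., for some }c>0 .
$$

In this case $y\pm z/c\in K_\psi$, and testing (1.1) with these two functions gives a).

For b), set $z_n:=(z-c|y-y_n|)_+$. Since $0\le z_n\le z$, we have $z_n\in W(u)$. Quasi-everywhere on $A(u_n)$ we have $z\le c(y-\psi)=c(y-y_n)$, so $z_n\in W(u_n)$ as well. Finally, $y_n\to y$ by Lemma 3.1 a), and therefore $z_n\to z$ by (C3). ∎

### 4.2. An energy estimate

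We will apply the next lemma both to solutions of (1.2) and to difference quotients of $S$.

**Lemma 4.2.** *Let $h\in U$, let $u_n\to u$ in $U$, and let $g_n\to g:=f'(u;h)$ in $H^{-1}(\Omega)$. Suppose that the functions $\xi_n\in H_0^1(\Omega)$ have the following properties:*

*(i) $\langle L\xi_n-g_n,\xi_n\rangle\le0$;*

*(ii) $L\xi_n-g_n$ vanishes on $W(u)\cap W(u_n)$;*

*(iii) every weak limit of a subsequence of $(\xi_n)$ lies in $W(u)$.*

*Then $\xi_n\to\Xi(u;h)$ strongly in $H_0^1(\Omega)$.*

*Proof.* Put $\xi:=\Xi(u;h)$, $r:=L\xi-g$ and $r_n:=L\xi_n-g_n$. By (i) and coercivity, $(\xi_n)$ is bounded, and hence so is $(r_n)$. By (1.2), $r$ vanishes on $W(u)$, which contains $\xi$. Using this and (i), we get

$$
\begin{aligned}
\alpha\|\xi_n-\xi\|^2&\le\langle r_n-r,\xi_n-\xi\rangle+\langle g_n-g,\xi_n-\xi\rangle\\
&\le-\langle r_n,\xi\rangle-\langle r,\xi_n\rangle+\langle g_n-g,\xi_n-\xi\rangle .
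\end{aligned}
$$

By (ii), the first term in the last line is at most $\|r_n\|_*\operatorname{dist}(\xi,W(u)\cap W(u_n))$ in modulus. This tends to zero by Proposition 4.1 b). The second term tends to zero because every subsequence of $(\xi_n)$ has a weakly convergent subsequence, and $r$ vanishes at its limit by (iii). The third term tends to zero because $g_n\to g$. ∎

**Corollary 4.3.** *Let $u_n\to u$ in $U$ with $f(u_n)\le f(u)$ for all $n$. Then $\Xi(u_n;h)\to\Xi(u;h)$ in $H_0^1(\Omega)$ for every $h\in U$. This applies to every increasing sequence that converges to $u$.*

*Proof.* Apply Lemma 4.2 with $\xi_n:=\Xi(u_n;h)$ and $g_n:=f'(u_n;h)$. Properties (i) and (ii) follow from (1.2). Property (iii) holds because $\xi_n\in W(u_n)\subset W(u)$ by Lemma 3.1 b).

If $(u_n)$ is increasing, then $f(u_n)\le f(u_m)$ for $m\ge n$, and letting $m\to\infty$ gives $f(u_n)\le f(u)$. ∎

## 5. A Bouligand generalized derivative

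### 5.1. Gâteaux differentiability points on a line

We need the following condition on the order of $U$.

**Assumption 5.1.** There is an element $e\ge0$ of $U$ such that

$$
U_e:=\{h\in U: -ce\le h\le ce\ \text{for some }c>0\}
$$

is dense in $U$.

*Remark 5.2.* This condition follows from [16, Assumption 5.4]. That assumption provides an ordered normed space $V$ whose positive cone has an interior point $v_0$, and an order-preserving linear embedding $\iota\colon V\to U$ with dense range. For each $v\in V$ we have $v_0\pm v/c\ge0$ once $c$ is large. Hence $\iota(V)\subset U_e$ for $e:=\iota(v_0)$.

For $U=\mathbb R^n$ one can take $e=(1,\dots,1)$. For $U=L^2(\Omega)$ and $U=H^{-1}(\Omega)$ one can take $e=1$, since $U_e$ then contains the dense subspace $L^\infty(\Omega)$.

**Proposition 5.3.** *Let Assumption 5.1 hold, and let $u\in U$ satisfy*

$$
W(u)=\bigcap_{s>0}W(u+se). \tag{5.1}
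$$

*Then $S$ is Gâteaux differentiable at $u$ and $S'(u)=\Xi(u;\cdot)$.*

*Proof.* First let $h\in U_e$, say $h\le ce$ with $c>0$. For positive numbers $t_n\to0$, put

$$
u_n:=u+t_nh,\qquad \xi_n:=\frac{S(u_n)-S(u)}{t_n},\qquad g_n:=\frac{f(u_n)-f(u)}{t_n}.
$$

Then $g_n\to f'(u;h)$. We check the hypotheses of Lemma 4.2. Property (i) is (3.2) divided by $t_n^2$. Property (ii) follows from Proposition 4.1 a), applied at $u_n$ and at $u$.

For (iii), fix $s>0$. As soon as $ct_n\le s$, we have $u_n\le u+se$, and also $u\le u+se$. By Lemma 3.1 b), both $S(u_n)$ and $S(u)$ then lie between $\psi$ and $S(u+se)$. They therefore coincide q.e. on $A(u+se)$, that is, $\xi_n\in W(u+se)$. Thus every weak limit of a subsequence of $(\xi_n)$ lies in $W(u+se)$ for all $s>0$. By (5.1), it lies in $W(u)$.

Lemma 4.2 now gives $\xi_n\to\Xi(u;h)$, which is the claim for directions in $U_e$.

Finally, let $h\in U$ be arbitrary. For any $\tilde h\in U_e$, the case just treated, Lemma 3.1 a) and (3.1) yield

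$$
\limsup_{t\downarrow0}\Big\|\frac{S(u+th)-S(u)}{t}-\Xi(u;h)\Big\|\le\frac2\alpha\,\|f'(u;h-\tilde h)\|_* .
$$

Since $U_e$ is dense, the right-hand side can be made arbitrarily small. ∎

**Lemma 5.4.** *Let $u,e\in U$ with $e\ge0$. Then the point $u+te$ satisfies (5.1) for all but countably many $t\in\mathbb R$.*

*Proof.* By Lemma 3.1 b), the closed subspaces $W_t:=W(u+te)$ increase with $t$. Let $N$ be the set of those $t$ for which $W_t$ is a proper subspace of $\bigcap_{s>t}W_s$. For each $t\in N$, pick a unit vector $z_t\in\bigcap_{s>t}W_s$ orthogonal to $W_t$.

If $t<t'$ are both in $N$, then $z_t\in W_{t'}$, and hence $z_t\perp z_{t'}$. Thus $(z_t)_{t\in N}$ is an orthonormal system in the separable space $H_0^1(\Omega)$, so $N$ is at most countable. ∎

### 5.2. The main theorem

**Theorem 5.5.** *Let $\Omega$, $L$, $\psi$ and $f$ be as in section 1, let $U$ satisfy Assumption 5.1, and let $u\in U$.*

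*a) For all but countably many $t\in\mathbb R$, the operator $S$ is Gâteaux differentiable at $u+te$ with derivative $\Xi(u+te;\cdot)$.*

*b) For every increasing sequence $u_n\to u$ and every $h\in U$, we have $\Xi(u_n;h)\to\Xi(u;h)$ in $H_0^1(\Omega)$.*

*c) There is an increasing sequence of Gâteaux differentiability points $u_n\to u$ such that $S'(u_n)h\to\Xi(u;h)$ in $H_0^1(\Omega)$ for every $h\in U$. In particular,*

$$
\Xi(u;\cdot)\in\partial_BS(u).
$$

*Proof.* Part a) combines Lemma 5.4 and Proposition 5.3, and part b) is contained in Corollary 4.3. For c), choose $t_n\uparrow0$ outside the countable exceptional set in a), and put $u_n:=u+t_ne$. By a) and b),

$$
S'(u_n)h=\Xi(u_n;h)\to\Xi(u;h)\qquad\text{for every }h\in U. \qquad ∎
$$

By Remark 5.2, this proves Theorem 1.1 as well as [16, Thm. 5.6].

*Remark 5.6.* Under Assumption 5.1, the identity $S'(u)=\Xi(u;\cdot)$ holds at every Gâteaux differentiability point, whether or not (5.1) is satisfied. Indeed, for $h\le0$ the difference quotients in the proof of Proposition 5.3 lie in $W(u)$, because $\psi\le S(u_n)\le S(u)$. Lemma 4.2 then gives $S'(u)h=\Xi(u;h)$. The span of these directions contains $U_e$ and is therefore dense.

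*Example 5.7.* The exceptional set in a) can be nonempty, and b) can fail for decreasing sequences. Take $L=-\Delta$, $\psi=0$, $U=\mathbb R$ and $e=1$, and let $f(u)$ be the constant function $u$. Then $S(u)=u_+w$, where $w\in H_0^1(\Omega)$ is the positive solution of $-\Delta w=1$. This map is not differentiable at $0$. We have $\Xi(u;h)=0$ for $u\le0$ and $\Xi(u;h)=hw$ for $u>0$.

### 5.3. The adjoint formula for a subgradient

For completeness, we recall how the theorem yields the subgradient for (1.1) found in [16, Thm. 5.7]. Let $J\colon H_0^1(\Omega)\times U\to\mathbb R$ be continuously differentiable. Then $\hat J(u):=J(S(u),u)$ is locally Lipschitz continuous. Let $\partial_C\hat J$ denote its Clarke generalized gradient.

**Corollary 5.8.** *Under the assumptions of Theorem 5.5, let $q\in W(u)$ solve*

$$
\langle Lz,q\rangle=\langle J_y(S(u),u),z\rangle\quad\text{for all }z\in W(u).
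$$

*Then $f'(u)^*q+J_u(S(u),u)\in\partial_C\hat J(u)$.*

*Proof.* At the points $u_n$ of Theorem 5.5 c), the function $\hat J$ is Gâteaux differentiable by the chain rule. For every $h\in U$,

$$
\hat J'(u_n)h\to\langle J_y(S(u),u),\Xi(u;h)\rangle+J_u(S(u),u)h .
$$

The first summand equals $\langle L\,\Xi(u;h),q\rangle=\langle f'(u;h),q\rangle$. Gâteaux derivatives belong to the generalized gradient, and weak\* limits of elements of $\partial_C\hat J(u_n)$ belong to $\partial_C\hat J(u)$, see [8, Props. 2.2.2 and 2.1.5]. This proves the claim. ∎
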